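# NPASA: A Short Proof of Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the global convergence theorem of Diffenderfer and Hager for the Nonlinear Polyhedral Active Set Algorithm (NPASA). One inequality, tested in one direction, shows that the augmented Lagrangian iterates become feasible. One scalar recursion then covers every pattern of branching between the two phases. No bound on the computed multipliers is needed. The argument also removes the Lipschitz hypothesis of the original theorem and shows that the error estimator tends to zero along the whole sequence.

## 1. Introduction

Augmented Lagrangian methods go back to Hestenes [9] and Powell [12], and their safeguarded versions have a well developed global convergence theory [1, 10]. Hager [6] combined an augmented Lagrangian with fast local steps that balance the constraint error against the optimality error. Building on that scheme and on the polyhedral active set algorithm (PASA) of Hager and Zhang [8], Diffenderfer and Hager [3, 4] introduced NPASA for the problem

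$$
\min f(x)\quad\text{subject to}\quad h(x)=0,\qquad r(x):=Ax-b\le 0, \tag{1.1}
$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^\ell$ and $A\in\mathbb R^{m\times n}$. Let $\Omega=\{x: r(x)\le 0\}$.

Their global convergence theorem [3, Theorem 6.1] assumes that $\Omega$ is compact, that $f,h\in\mathcal C^1(\Omega)$, and that NPASA generates an infinite sequence $(x_k,\lambda_k,\mu_k)$ with $x_k\in\Omega$. It has two further hypotheses.

- **(H1)** Each augmented Lagrangian subproblem has bounded search directions, and its objective is bounded below on a level set and has a Lipschitz gradient near that set.
- **(H2)** The linear independence constraint qualification holds at every limit point of $\{x_k\}$.

The conclusion is $\liminf_k E_1(x_k,\lambda_k,\mu_k)=0$, where $E_1$ is the residual of the Karush–Kuhn–Tucker (KKT) conditions.

We prove that $\lim_k E_1(x_k,\lambda_k,\mu_k)=0$, without (H1). The proof differs from that of [3] in three places.

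1. In [3], feasibility of limit points comes from identifying the active constraints and bounding both multiplier sequences. Here inequality (2.2) eliminates the inequality multiplier, and division by the penalty parameter gives feasibility.
2. In [3], convergence of the subproblem solver rests on a lemma comparing projections with different step parameters, a Lipschitz stepsize bound, and arguments from earlier papers. Here it follows from continuity at a single limit point.
3. In [3], the phases are joined by a three-case analysis that uses the precise form of the penalty update. Here they are joined by the recursion (5.1).

The individual tools are classical. Dividing by the penalty parameter to obtain a stationary point of the infeasibility is standard [1]. The closest statement we know is [10, Proposition 4.2], which requires only bounded subproblem residuals. It does not apply directly, because its residual involves the normal cone at the iterate, whereas NPASA allows large multipliers on inactive constraints. Inequality (2.2), which handles this, is weak duality for a regularized gap function in the sense of Fukushima [5]. The continuity argument for the Armijo rule is in the style of [2, 11]. Every step is proved below, using only basic facts about projection onto a polyhedron.

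Section 2 recalls the error estimators and proves (2.2). Section 3 states the algorithm, and Section 4 analyzes phase one. The main result is Theorem 5.1. The text and the pseudocode of [3] specify phase one differently. We treat both specifications, and Appendix A shows that they cannot be freely mixed.

### 1.1. Notation

Norms are Euclidean, gradients are row vectors, and $\nabla h$ is the $\ell\times n$ Jacobian. Outer iterates carry the index $k$ and inner iterates the index $i$. The projection onto $\Omega$ is $\mathcal P_\Omega$. We put $\mathcal A(x)=\{j:r_j(x)=0\}$, and $A_{\mathcal A(x)}$ consists of the corresponding rows of $A$. As in [3], the following condition makes sense at every $x\in\Omega$, whether or not $h(x)=0$.

**(LICQ)** The rows of $\nabla h(x)$ and $A_{\mathcal A(x)}$, taken together, are linearly independent.

## 2. Error Estimators and a Gap Inequality

Let $\mathcal L(x,\lambda,\mu)=f(x)+\lambda^{\mathsf T}h(x)+\mu^{\mathsf T}r(x)$. The estimators of [3], adapted there from [7], are

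$$
\begin{aligned}
E_c(x)&=\|h(x)\|^2,\\
E_{m,0}(x,\lambda,\mu)&=\|\nabla_x\mathcal L(x,\lambda,\mu)\|^2-\mu^{\mathsf T}r(x),\\
E_{m,1}(x,\lambda,\mu)&=\|\nabla_x\mathcal L(x,\lambda,\mu)\|^2+\textstyle\sum_{j}\big(\min\{-r_j(x),\mu_j\}\big)^2,\\
E_1(x,\lambda,\mu)&=\big(E_{m,1}(x,\lambda,\mu)+E_c(x)\big)^{1/2}.
\end{aligned}
$$

The first inequality below is also stated in [3]. The second is the basis of our proof.

**Lemma 2.1.** *Suppose $x,z\in\Omega$, $\lambda\in\mathbb R^\ell$ and $\mu\ge0$. Then*

$$
E_{m,1}(x,\lambda,\mu)\le E_{m,0}(x,\lambda,\mu), \tag{2.1}
$$

$$
\big(\nabla f(x)+\lambda^{\mathsf T}\nabla h(x)\big)(x-z)\le E_{m,0}(x,\lambda,\mu)+\tfrac14\|x-z\|^2. \tag{2.2}
$$

*Proof.* Inequality (2.1) holds because $(\min\{s,t\})^2\le st$ for $s,t\ge0$. Since $A(x-z)=r(x)-r(z)$, the left side of (2.2) equals

$$
\nabla_x\mathcal L(x,\lambda,\mu)(x-z)-\mu^{\mathsf T}r(x)+\mu^{\mathsf T}r(z).
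$$

The first term is at most $\|\nabla_x\mathcal L(x,\lambda,\mu)\|^2+\frac14\|x-z\|^2$, and the last is nonpositive. ∎

## 3. NPASA: Statement of the Algorithm

Given $q>0$ and $\nu\in\mathbb R^\ell$, the augmented Lagrangian subproblem is

$$
\min_{x\in\Omega}\ F(x):=f(x)+\nu^{\mathsf T}h(x)+q\|h(x)\|^2. \tag{3.1}
$$

For $x\in\Omega$ and $\alpha>0$, put

$$
g(x)=\nabla F(x)^{\mathsf T},\qquad d^\alpha(x)=\mathcal P_\Omega\big(x-\alpha g(x)\big)-x.
$$

The projection is continuous, and $p=\mathcal P_\Omega(v)$ is the unique point of $\Omega$ with $(v-p)^{\mathsf T}(z-p)\le0$ for all $z\in\Omega$; see [2]. Hence $d^\alpha$ is continuous, and the choice $z=x$ gives

$$
g(x)^{\mathsf T}d^\alpha(x)\le-\|d^\alpha(x)\|^2/\alpha. \tag{3.2}
$$

Moreover, $d^\alpha(x)=0$ exactly when $x$ is *stationary* for (3.1), meaning that $g(x)^{\mathsf T}(z-x)\ge0$ for all $z\in\Omega$. This condition does not depend on $\alpha$.

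Let $\mu(x)$ be any KKT multiplier of the projection problem with $\alpha=1$, so that

$$
\mu(x)\ge0,\qquad d^1(x)+g(x)+A^{\mathsf T}\mu(x)=0,\qquad \mu(x)^{\mathsf T}r\big(x+d^1(x)\big)=0. \tag{3.3}
$$

Such a multiplier exists because the constraints are linear. The accuracy of $x$ in (3.1) is measured by

$$
M(x):=E_{m,0}\big(x,\ \nu+2qh(x),\ \mu(x)\big).
$$

### 3.1. The Two Phases

NPASA [3, Algorithms 3.1–3.3] has parameters $\theta\in(0,1)$, $\phi>1$, $\bar\lambda>0$ and an initial penalty $q\ge1$. It starts in phase one from $(x_0,\lambda_0,\mu_0)$.

**Phase one.** On entry, multiply $q$ by $\max\{\phi,1/e\}$, where $e$ is the least recorded value of $E_1$. Then take global steps until the branching test holds, and go to phase two. A global step produces iterate $k$ as follows.

1. Let $\nu$ be the projection of $\lambda_{k-1}$ onto $[-\bar\lambda,\bar\lambda]^\ell$.
2. Compute $x_k\in\Omega$ by solving (3.1).
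3. Set $\lambda_k=\nu+2qh(x_k)$ and $\mu_k=\mu(x_k)$.

**Phase two.** Compute a trial triple by the local step. Accept it as iterate $k$, and repeat, if

$$
E_1(x_k,\lambda_k,\mu_k)\le\theta E_1(x_{k-1},\lambda_{k-1},\mu_{k-1}). \tag{3.4}
$$

Otherwise discard it and go to phase one. We need no information about how the trial triple is computed.

The accuracy of the global step and the branching test appear in [3] in two forms. Throughout, "NPASA" means either one.

- **Inexact form** (the text of Sections 3.1 and 4.2 of [3], and the proof of Theorem 6.1 there). The subproblem is solved accurately enough that
$$
E_{m,0}(x_k,\lambda_k,\mu_k)\le\theta E_c(x_k), \tag{3.5}
$$
and the branching test is $E_{m,1}(x_k,\lambda_k,\mu_k)\le\theta E_c(x_k)$.
- **Exact form** (the pseudocode). The point $x_k$ is a minimizer of (3.1), or more generally a stationary point, and the branching test is $E_{m,1}(x_k,\lambda_k,\mu_k)\le\theta E_c(x_{k-1})$.

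The loops in [3] also contain tests against a tolerance $\varepsilon$. These can only end a visit to phase one or end the run, and they play no role below.

Let $\mathcal S_j$ be the set of indices $k\ge1$ of iterates produced in phase $j$. For $k\in\mathcal S_1$, we write $q_k$ and $\nu_k$ for the values of $q$ and $\nu$ used to compute $x_k$.

### 3.2. Modified PASA for the Global Step

The solver for (3.1) is modified PASA [3, Algorithm 3.4]. Starting from $\mathcal P_\Omega(x_{k-1})$, it generates points $u_i\in\Omega$ by two kinds of steps, both specified in [8, Section 2].

A *gradient projection* (GPA) step has fixed parameters $\alpha>0$ and $\delta,\eta\in(0,1)$. It moves from $u$ to $u+sd^\alpha(u)$, where $s$ is the largest of $1,\eta,\eta^2,\dots$ such that

$$
F\big(u+sd^\alpha(u)\big)\le F(u)+\delta s\,g(u)^{\mathsf T}d^\alpha(u). \tag{3.6}
$$

A step of the *linearly constrained optimizer* (LCO) may come from any method meeting the following requirements. Here $e_{\rm PASA}(u)$ is the norm of the projection of $g(u)$ onto the null space of $A_{\mathcal A(u)}$.

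- **(F1)** $u_{i+1}\in\Omega$ and $F(u_{i+1})\le F(u_i)$.
- **(F2)** $\mathcal A(u_i)\subseteq\mathcal A(u_{i+1})$.
- **(F3)** If LCO steps continue forever with a constant active set, then $\liminf_i e_{\rm PASA}(u_i)=0$.

The first step is a GPA step. After that, an LCO step is taken from $u_i$ if

$$
e_{\rm PASA}(u_i)\ge\vartheta M(u_i), \tag{3.7}
$$

and a GPA step is taken otherwise. The threshold $\vartheta$ is positive and changes only after GPA steps.

## 4. Convergence Analysis for Phase One

We first show that the error tends to zero along the phase one iterates. We then justify the accuracy requirement (3.5) by analyzing the subproblem solver.

### 4.1. Convergence of the Global Steps

The following identity is the case $\alpha=1$ of [3, Lemma 4.1]. We include its proof.

**Lemma 4.1.** *For $x\in\Omega$ we have $M(x)=-g(x)^{\mathsf T}d^1(x)$. In particular, $M$ is continuous and nonnegative on $\Omega$, and it vanishes at stationary points of (3.1).*

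*Proof.* Write $d=d^1(x)$, $g=g(x)$ and $\mu=\mu(x)$. By (3.3), $g+A^{\mathsf T}\mu=-d$ and $-\mu^{\mathsf T}r(x)=\mu^{\mathsf T}Ad=-(d+g)^{\mathsf T}d$. Hence $M(x)=\|g+A^{\mathsf T}\mu\|^2-\mu^{\mathsf T}r(x)=-g^{\mathsf T}d$. ∎

**Theorem 4.2.** *Let $\Omega$ be compact and $f,h\in\mathcal C^1(\Omega)$. Suppose that $\mathcal S_1$ is infinite and that (LICQ) holds at every limit point of $\{x_k\}_{k\in\mathcal S_1}$. Then $E_1(x_k,\lambda_k,\mu_k)\to0$ as $k\to\infty$ in $\mathcal S_1$.*

*Proof.* In the exact form, $E_{m,0}(x_k,\lambda_k,\mu_k)=0$ for $k\in\mathcal S_1$ by Lemma 4.1. So in both forms every global step satisfies (3.5) and, by (2.1), passes the branching test. Each global step therefore follows its own entry into phase one, which multiplies $q$ by at least $\phi$. Thus $q_k\to\infty$ in $\mathcal S_1$.

Let $k\in\mathcal S_1$ and $z\in\Omega$. Substituting $\lambda_k=\nu_k+2q_kh(x_k)$ into (2.2) and using (3.5) gives

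$$
2q_k\,h(x_k)^{\mathsf T}\nabla h(x_k)(x_k-z)\le\theta E_c(x_k)+\tfrac14\|x_k-z\|^2-\big(\nabla f(x_k)+\nu_k^{\mathsf T}\nabla h(x_k)\big)(x_k-z).
$$

The right side is bounded, since $\Omega$ is compact and $\nu_k\in[-\bar\lambda,\bar\lambda]^\ell$. Dividing by $2q_k$, we find that every limit point $x^*$ of $\{x_k\}_{k\in\mathcal S_1}$ satisfies

$$
h(x^*)^{\mathsf T}\nabla h(x^*)(x^*-z)\le0\qquad\text{for all } z\in\Omega. \tag{4.1}
$$

By (LICQ) there is a vector $w$ with $\nabla h(x^*)w=h(x^*)$ and $A_{\mathcal A(x^*)}w=0$. For small $t>0$ the point $z=x^*-tw$ lies in $\Omega$, and (4.1) becomes $t\|h(x^*)\|^2\le0$.

So $h$ vanishes at every such limit point, and compactness gives $E_c(x_k)\to0$ in $\mathcal S_1$. By (2.1) and (3.5), $E_1(x_k,\lambda_k,\mu_k)^2\le(1+\theta)E_c(x_k)\to0$ in $\mathcal S_1$. ∎

### 4.2. Convergence of Modified PASA

Hypothesis (H1) enters [3] only through the analysis of the subproblem solver. The next result shows that it is not needed there. The first paragraph of the proof follows [8, Theorem 3.2].

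**Theorem 4.3.** *Let $\Omega$ be compact and $f,h\in\mathcal C^1(\Omega)$. Every infinite sequence $\{u_i\}$ generated by modified PASA satisfies $\liminf_iM(u_i)=0$. Consequently, either the solver reaches a point satisfying (3.5) in finitely many steps, or*

$$
\liminf_{i\to\infty}E_1\big(u_i,\ \nu+2qh(u_i),\ \mu(u_i)\big)=0. \tag{4.2}
$$

*Proof.* Suppose there are only finitely many GPA steps. Then (3.7) holds with a fixed $\vartheta>0$ for all large $i$. The active set is eventually constant by (F2), so (F3) gives $\liminf_iM(u_i)=0$.

Otherwise, let $u^*$ be a limit point of the iterates from which GPA steps are taken. By Lemma 4.1 it suffices to show that $d^\alpha(u^*)=0$. If not, then $g(u^*)^{\mathsf T}d^\alpha(u^*)<0$ by (3.2). Since $\delta<1$, inequality (3.6) then holds strictly at $u^*$ for some $s=\eta^j$.

By continuity, (3.6) holds with this $s$ for all $u\in\Omega$ near $u^*$. A GPA step from such a $u$ has stepsize at least $\eta^j$, so it lowers $F$ by at least $\delta\eta^j\|d^\alpha(u)\|^2/\alpha$. This amount is bounded away from zero near $u^*$. There are infinitely many such steps and no step raises $F$, which contradicts the boundedness of $F$ on $\Omega$.

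Finally, if (3.5) is never met, then $E_c(u_i)<M(u_i)/\theta$ for all $i$. By (2.1), the square of the estimator in (4.2) is at most $(1+1/\theta)M(u_i)$, and (4.2) follows. ∎

Thus a global step with stopping rule (3.5) can fail to return only when its inner iterates already drive the KKT residual of (1.1) to zero along a subsequence. The global convergence theorem, here as in [3], concerns runs with infinitely many outer iterates, in which every step returns.

## 5. Global Convergence of NPASA

It remains to combine Theorem 4.2 with the acceptance test of phase two.

**Theorem 5.1 (Global convergence of NPASA).** *Let $\Omega$ be compact and $f,h\in\mathcal C^1(\Omega)$. Let $\{(x_k,\lambda_k,\mu_k)\}_{k=0}^\infty$, with $x_k\in\Omega$, be generated by NPASA with $\varepsilon=0$. If (LICQ) holds at every limit point of $\{x_k\}$, then*

$$
\lim_{k\to\infty}E_1(x_k,\lambda_k,\mu_k)=0.
$$

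*Proof.* Put $a_k=E_1(x_k,\lambda_k,\mu_k)$. Let $c_k=a_k$ for $k\in\mathcal S_1$ and $c_k=0$ for $k\in\mathcal S_2$. Then $c_k\to0$ by Theorem 4.2 (trivially so if $\mathcal S_1$ is finite). By (3.4),

$$
a_k\le\max\{\theta a_{k-1},\,c_k\}\qquad\text{for all }k\ge1. \tag{5.1}
$$

Induction gives $a_k\le\max\{a_0,\sup_jc_j\}$, so $a:=\limsup_ka_k$ is finite. Taking the upper limit in (5.1) gives $a\le\theta a$. Hence $a=0$. ∎

## 6. Conclusion

Global convergence of NPASA follows from the gap inequality (2.2), the growth of the penalty parameter, and the recursion (5.1). Theorem 5.1 contains [3, Theorem 6.1], with (H1) removed and the lower limit replaced by a limit. The same proof applies to any local step subject to (3.4), any subproblem solver that delivers (3.5), and any penalty rule with $q_k\to\infty$.

## Appendix A. Mixing the Two Forms of Phase One

This appendix is not needed for Theorem 5.1. One might combine the inexact rule (3.5) with the pseudocode's branching test $E_{m,1}(x_k,\lambda_k,\mu_k)\le\theta E_c(x_{k-1})$. Our proof used the branching test only to obtain $q_k\to\infty$. Theorem 5.1 therefore holds for this mixture whenever each visit to phase one is finite. The following example shows that without this proviso even $\liminf_kE_1=0$ can fail, although (H1) and (H2) hold.

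Take $\Omega=[-3,3]$, $f(x)=-\frac78x^2$ and $h(x)=x$. Choose $\theta=\frac14$, $\phi=\frac54$, $\bar\lambda=3$, $\alpha=1$, $\delta=\frac12$, and initial penalty $1$. Start from $(x_0,\lambda_0,\mu_0)=(1,2,0)$. Since $E_1>1$ there, entry into phase one sets $q=\frac54$. Then $F(x)=\frac38x^2+\nu x$ and $g(x)=\frac34x+\nu$.

Let $\xi_k=(-1)^k(2-4^{-k})$. These numbers alternate in sign and satisfy

$$
1\le|\xi_k|<|\xi_{k+1}|<2,\qquad 4\xi_{k+2}+5\xi_{k+1}+\xi_k=0.
$$

We claim that phase one is never left, and that $x_k=\xi_k$ and $\lambda_k=\frac14\xi_k-\xi_{k+1}$ for all $k$. The formulas hold for $k=0$. Assume that they hold for $k$.

Since $|\lambda_k|<3$, we have $\nu=\lambda_k$ and $g(\xi_k)=\xi_k-\xi_{k+1}$. Thus $M(\xi_k)=g(\xi_k)^2>\theta\xi_k^2$, and the solver takes a GPA step. The unit step leads to $\xi_{k+1}$ and lowers $F$ by $\frac58g(\xi_k)^2$, so it is accepted.

At the new point, $g(\xi_{k+1})=\frac14(\xi_k-\xi_{k+1})$ has modulus less than $1$. Hence $\xi_{k+1}-g(\xi_{k+1})$ is interior to $\Omega$, so $\mu(\xi_{k+1})=0$ and

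$$
\theta\xi_k^2<E_{m,1}=E_{m,0}=\theta\left(\frac{|\xi_k|+|\xi_{k+1}|}{2}\right)^2<\theta\xi_{k+1}^2.
$$

By the right inequality, the solver returns $x_{k+1}=\xi_{k+1}$. By the left inequality, the branching test fails. Finally, $\lambda_{k+1}=\lambda_k+\frac52\xi_{k+1}=\frac14\xi_{k+1}-\xi_{k+2}$, which proves the claim.

The data are polynomial, $\Omega$ is compact, and (LICQ) holds at the limit points $\pm2$. Nevertheless $E_1(x_k,\lambda_k,\mu_k)\ge|x_k|\ge1$ for every $k$.
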